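# Limits of Uniform Priors on Hellinger Lattices in Two Infinite Dimensional Families

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ghosal, Ghosh and Ramamoorthi proposed as a non-informative prior the limit of uniform distributions on largest $\varepsilon$-separated subsets of a model. We evaluate this limit in two infinite dimensional families. For densities on $[0,1]$ whose square root has $r$ derivatives obeying fixed bounds, the last being Lipschitz with a fixed constant, and $r\le 2$, the limit is Jeffreys' prior on an $r$-dimensional family of squared polynomials. For every $r$, all limit points are carried by a nowhere dense set. For monotone densities with a fixed upper bound, the limit is a point mass at an explicit rational function.

**Keywords and phrases:** Non-informative prior, packing number, Jeffreys' prior, limit shape, posterior inconsistency

---

## 1 Introduction

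Ghosal, Ghosh and Ramamoorthi (1997), hereafter GGR, build priors on a Hellinger compact model from the uniform distribution $\mu_\varepsilon$ on a largest $\varepsilon$-separated subset. Their first method uses one $\mu_\varepsilon$, with $\varepsilon$ depending on the sample size. Their second uses a weak limit point of $\mu_\varepsilon$ as $\varepsilon\to0$, following Dembski (1990). Their third mixes over $\varepsilon$. They prove that the second method gives Jeffreys' prior in regular parametric families. For infinite dimensional families they doubt that the limit can be computed, and suggest regarding the first method as an approximation to it.

The evaluations of this limit known to us concern sets whose packing numbers grow polynomially. Borodachov, Hardin and Saff (2007) treat best packings of rectifiable sets, and Lalley (1988) treats certain self-similar sets. Dembski (1990, Example 2) shows that a degenerate limit is possible, and Abbott and Machta (2022) observe that Jeffreys' prior can be strongly concentrated in high dimension. Ghosal, Ghosh and van der Vaart (2000) obtain posterior rates for priors on finite sieves, but do not study limits of these priors. The difficulty in a non-parametric class is that even the logarithm of the packing number is usually known only up to a constant factor, whereas the limit depends on ratios of packing numbers.

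We avoid this difficulty by turning any packing of one part of the model into an exponentially larger packing of another part.

Section 3 treats GGR's own example, the densities with a smooth square root. We take the square root nonnegative and its highest derivative, of order $r$, Lipschitz. For $r\le2$ the limit exists and is again Jeffreys' prior, but on a subfamily of dimension $r$. For every $r$ the second method is inconsistent on a dense open set. When the derivative bound keeps the densities away from zero, we also show that the first method, with $\varepsilon_n\to0$, is consistent everywhere exactly when $n\varepsilon_n^{1/(r+1)}\to\infty$. So it fails if it approximates the second method too closely. We do not identify the limit for $r\ge3$, and we do not treat Hölder exponents below one.

Section 4 treats bounded monotone densities, where the limit is a single density. For instance, the non-informative prior on nondecreasing densities bounded by 3 is the point mass at $3x^2$.

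Several ingredients are borrowed. The main count in Section 3 adapts the argument of Landau and Lifshitz (1980, §163) that two phases cannot coexist in one dimension, because the positions of the interfaces carry entropy. It also uses the shortening of codes and the energy increment argument familiar from regularity lemmas. Lemma 2.1 uses the thinning of Matérn (1960). Section 4 is analogous to the limit shape theorems for convex lattice polygons of Vershik (1994) and Bárány (1997).

## 2 Preliminaries

We use GGR's terminology. A set is *$\varepsilon$-dispersed* if its points are at mutual distance at least $\varepsilon$. The largest size of such a subset of $K$ is $D(\varepsilon,K)$, and a subset of that size is an *$\varepsilon$-lattice*. Throughout, $\mu_\varepsilon$ is the uniform distribution on an arbitrary $\varepsilon$-lattice of the model $K$, so that
$$\mu_\varepsilon(A)\le D(\varepsilon,A)/D(\varepsilon,K).\tag{2.1}$$
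We identify a density $f$ with $g=\sqrt f$. The Hellinger distance $H$ is then the $L^2$ distance.

Fix $k\ge1$. The *jet* of $g$ at $x$ is $[g](x)=(g(x),\dots,g^{(k-1)}(x))$. A bound on $g^{(k)}$ presupposes that $g^{(k-1)}$ is absolutely continuous. We need three classical estimates, valid as $\varepsilon\to0$ with the other quantities fixed. The positive constants $c_k,C_k$ depend only on $k$.

**(E1)** On an interval of length $w$, the functions with $|g^{(k)}|\le L$ and jets in a fixed bounded set can be split into at most $\exp\{C_kw(L/\varepsilon)^{1/k}+O(\log(1/\varepsilon))\}$ sets of diameter at most $\varepsilon/2$ in the supremum norm [Kolmogorov and Tihomirov (1961)].

**(E2)** On $[0,1]$, the functions with $\|g^{(k)}\|_2\le L$ and $[g](0)$ in a fixed bounded set have $L^2$ packing number at most $\exp\{C_k(L/\varepsilon)^{1/k}+O(\log(1/\varepsilon))\}$ [Birman and Solomjak (1967)].

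**(E3)** On $[0,1]$, the functions with $|g^{(k)}|\le L$ and $[g](0)=0$ have $L^2$ packing number at least $\exp\{c_k(L/\varepsilon)^{1/k}\}$. This is the usual construction with disjoint bumps and the Gilbert–Varshamov bound. Taking $k=1$ and adding a linear function, we see that the nondecreasing functions with graph in a given nondegenerate rectangle have packing number at least $e^{c/\varepsilon}$ for some $c>0$.

Let $\sigma$ be the uniform probability on the unit sphere $\mathbb S$ of a Euclidean space, and let $A^\delta$ be the open $\delta$-neighborhood of $A$ in $\mathbb S$.

**Lemma 2.1** *Let the orthogonal group act by isometries on a compact metric space $Z$, and let $\varphi:Z\to\mathbb S$ be equivariant and $4$-Lipschitz. Then, for Borel $A\subset\mathbb S$,*
$$\sigma(A)D(\varepsilon,Z)\le D(\varepsilon,\varphi^{-1}A)\le\sigma(A^{4\varepsilon})D(\varepsilon,Z).$$

PROOF. Let $O_1,O_2,\dots$ be independent and Haar distributed. The image of an $\varepsilon$-lattice of $Z$ under $O_1$ has on average $\sigma(A)D(\varepsilon,Z)$ points in $\varphi^{-1}A$. This gives the first inequality.

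For the second, let $X\subset\varphi^{-1}A$ be nonempty and $\varepsilon$-dispersed. For $x\in X$, retain $O_ix$ if $O_i\varphi(x)\notin O_jA^{4\varepsilon}$ for all $j<i$. The retained points are $\varepsilon$-dispersed. Their expected number is $|X|\sum_{i\ge1}(1-\sigma(A^{4\varepsilon}))^{i-1}=|X|/\sigma(A^{4\varepsilon})$. ■

## 3 Smooth Densities

Let $r\ge0$ be an integer and $L_1,\dots,L_{r+1}>0$. Put $k=r+1$ and $L=L_k$, and define
$$\mathcal G=\Big\{g\in C^r[0,1]:\ g\ge0,\ \int g^2=1,\ \|g^{(j)}\|_\infty\le L_j,\ j=1,\dots,k\Big\},\qquad \mathcal P=\{g^2:g\in\mathcal G\}.$$
For $r\ge1$ this is the example at the end of GGR, with their $m=1$ and with $g\ge0$. The sign condition is no restriction if $L_1<\sqrt3$, since a function with a zero has $\int g^2\le L_1^2/3$. The set $\mathcal G$ is compact in $C^r$, so the $L^2$ and $C^r$ topologies agree on it.

Let $V$ be the space of polynomials of degree at most $r$, and $\mathbb S$ its unit sphere in $L^2$. Put $\mathcal G_0=\mathcal G\cap V$ and $\mathcal P_0=\{g^2:g\in\mathcal G_0\}$. The Fisher metric of $\mathcal P_0$ is four times the metric of $\mathbb S$. Hence Jeffreys' prior on $\mathcal P_0$ is $\sigma(\cdot\mid\mathcal G_0)$. For $r=0$ we read this as the point mass at the uniform density.

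**Theorem 3.1** *Let $r\le2$. Then $\mu_\varepsilon$ converges weakly to Jeffreys' prior on $\mathcal P_0$. Moreover, for each $\delta>0$ there is $c>0$ such that, for small $\varepsilon$,*
$$\mu_\varepsilon\{f:H(f,\mathcal P_0)\ge\delta\}\le\exp\{-c\,\varepsilon^{-1/(r+1)}\}.\tag{3.1}$$

The posterior of the second method is therefore inconsistent at every density outside $\mathcal P_0$. The next result holds for all degrees of smoothness.

**Theorem 3.2** *Let $r\ge0$.*

*(a) There is a closed nowhere dense subset of $\mathcal P$ that carries every weak limit point of $\mu_\varepsilon$.*

*(b) Let $L_1<\sqrt3$ and $\varepsilon_n\to0$. The posterior based on the prior $\mu_{\varepsilon_n}$ and $n$ i.i.d. observations is consistent at every $f_0\in\mathcal P$ if and only if $n\varepsilon_n^{1/(r+1)}\to\infty$. This holds both for almost sure consistency and for consistency in probability.*

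Write $R=(L/\varepsilon)^{1/k}$ and $\mathcal U_\rho=\{g\in\mathcal G:\|g-1\|_\infty\le\rho\}$. The first lemma moves an arbitrary packing close to the uniform density at small cost.

**Lemma 3.1** *There is $C_1$, depending only on $k$, with the following property. Fix $0<\beta\le1$, $\rho>0$ and $M>0$. Let $\mathcal C$ be an $\varepsilon$-dispersed subset of $L^2[0,1+\beta]$ whose members have $|g^{(k)}|\le L$ and jets bounded by $M$. Then*
$$\log|\mathcal C|\le\log D(\varepsilon,\mathcal U_\rho)+C_1\beta R+O(\log R).$$

PROOF. The interval $[(1+\beta)^{-1},1+\beta]$ has length at most $2\beta$. By (E1), at the cost of a factor $\exp\{C_1\beta R+O(\log R)\}$, we may assume that any two members differ by at most $\varepsilon/2$ there. Replace $g$ by $(1+\beta)^kg(x/(1+\beta))$, $0\le x\le1$. This preserves the bound on $g^{(k)}$, and squared distances are now at least
$$(1+\beta)^{2k+1}(1-\beta/2)\varepsilon^2\ge(1+\beta)^2\varepsilon^2.$$

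Fix $J$ with $6L/J<\min(1,\rho,L_1,\dots,L_k)$. At the cost of a factor $R^{O(1)}$, assume that the jets of all members agree within $\varepsilon^2$ at the points $i/J$, $0\le i\le J$. Take one member $g_1$. Choose signs $\zeta_i$ successively so that the partial sums of
$$\zeta_i\{g_1^{(r)}(i/J)-g_1^{(r)}((i-1)/J)\}$$
stay in $[-L/J,L/J]$.

Define $\hat g$ by $[\hat g](0)=0$ and $\hat g^{(k)}=\zeta_ig^{(k)}$ on the $i$-th interval. For small $\varepsilon$ we have $\|\hat g^{(j)}\|_\infty\le3L/J$ for $0\le j\le r$. For two members $g,h$, the function $\hat g-\hat h-\zeta_i(g-h)$ is a polynomial of degree at most $r$ on each interval. Its initial jet and the jumps of its jet are $O(\varepsilon^2)$, so it is $O(\varepsilon^2)$ everywhere.

Finally choose a constant $t(g)$ within $3L/J$ of $1$ such that $\|\hat g+t(g)\|_2=1$. Then $\hat g+t(g)\in\mathcal U_\rho$. At the cost of another factor $R^{O(1)}$, these constants agree within $\varepsilon^2$. The remaining functions are at mutual distance at least $(1+\beta)\varepsilon-O(\varepsilon^2)\ge\varepsilon$. ■

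A function on a shorter interval can be continued to $[0,1+\beta]$ with $g^{(k)}=0$. As $\beta$ is arbitrary, Lemma 3.1, (E1) and (E3) give
$$\log D(\varepsilon,\mathcal G)\asymp R,\qquad \log D(\varepsilon,\mathcal U_\rho)=\log D(\varepsilon,\mathcal G)-o(R).\tag{3.2}$$

For $J\ge1$, define a continuous function $v_J:\mathcal G\to[0,1]$ by
$$v_J(g)=L^{-1}\sum_{i=1}^J\big|g^{(r)}(i/J)-g^{(r)}((i-1)/J)\big|.$$
The following lemma is the main step.

**Lemma 3.2** *Let $0<a<1$. Suppose that $r\le2$, or that $a$ is sufficiently close to $1$. There is $c>0$, not depending on $J$, such that for every $J$ and all sufficiently small $\varepsilon$,*
$$D(\varepsilon,\{v_J\ge a\})\le e^{-cR}D(\varepsilon,\mathcal G).$$

PROOF. Suppose $v_J(g)\ge a$, and let $\zeta$ be the $\pm1$-valued step function recording the signs of the $J$ increments. Then $\|g^{(k)}-L\zeta\|_2^2\le2L^2(1-a)$. There are $2^J$ choices of $\zeta$, so (E2) and (3.2) prove the assertion for $a$ close to $1$.

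Now let $k\le3$ and let $a$ be arbitrary. We shall reverse the sign of $g^{(k)}$ at many points. The choice of these points will gain more entropy than is lost in keeping the resulting functions dispersed.

Take an $\varepsilon$-lattice of $\{v_J\ge a\}$ and rescale it by $G(t)=g(t/R)/\varepsilon$. This gives a family $\mathcal C$ of functions on $[0,R]$ with
$$|G^{(k)}|\le1,\qquad \|G-F\|_2^2\ge R\quad(G\ne F\text{ in }\mathcal C).$$
Below, $C$ denotes constants depending only on $a$ and $k$. A small number $\eta>0$, also depending only on $a$ and $k$, will be fixed at the end.

*Step 1: choice of scales.* Fix an integer $P\ge1200/(a\eta^2)$. Choose integers $4=\ell_0<\ell_1<\dots<\ell_P$, each dividing the next, which grow so fast that for each consecutive pair $s=\ell_p$, $\ell=\ell_{p+1}$ the number $\lambda$ defined by
$$\eta^2\lambda^{2k+1}=\ell\tag{3.3}$$
satisfies $s\le\eta\lambda$ and $\lambda\le\ell/4$.

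Work on $[0,\ell_P\lfloor R/\ell_P\rfloor]$, and let $E_p$ denote averaging over consecutive blocks of length $\ell_p$. Put $u=G^{(k)}$. The differences $E_pu-E_{p+1}u$ are orthogonal, so for some $p$ we have $\|E_pu-E_{p+1}u\|_2^2\le R/P$. Take the corresponding $s,\ell,\lambda$.

Call a block $B$ of length $\ell$ *regular* for $G$ if the mean $m$ of $u$ on $B$ satisfies
$$|m|\ge a/2,\qquad \int_B|E_pu-m|\le\eta\ell/10.$$
Since $v_J\ge a$, we have $\ell\sum_B|m|\ge aR-O(1)$. So for large $R$ at least $aR/(3\ell)$ blocks meet the first condition. By the Cauchy–Schwarz inequality, at most $100R/(P\eta^2\ell)\le aR/(12\ell)$ blocks violate the second. Hence we may select
$$N=\lfloor aR/(4\ell)\rfloor$$
regular blocks $B_1,\dots,B_N$, numbered from left to right.

Note that $R/\ell\le CN$. By the pigeonhole principle there is a subfamily $\mathcal C'$, with $|\mathcal C'|\ge P^{-1}C^{-N}|\mathcal C|$, whose members share the index $p$, the selected blocks, and the signs of the means on these blocks.

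Call an integer $T$ in the closed middle half of $B_j$ *good* for $G$ if
$$\Big|\int_T^t(u-m)\Big|\le\eta|t-T|+3s\qquad\text{for all }t\in B_j.\tag{3.4}$$
The uncentered maximal function of $(E_pu-m)1_{B_j}$ exceeds $\eta$ on a set of measure at most $\ell/5$. Also, $u-E_pu$ has integral at most $2s$ in absolute value over any interval. So the integer part of any point in the middle half outside the exceptional set is good. Each $B_j$ therefore contains at least $\ell/4$ good integers.

*Step 2: reversal of signs.* By Hermite interpolation there is $\gamma>0$, depending only on $k$, such that for every $\xi\in[-\gamma,\gamma]^k$ some function $\chi_\xi$ on $[0,1]$ satisfies
$$[\chi_\xi](0)=\xi,\qquad[\chi_\xi](1)=-\xi,\qquad|\chi_\xi^{(k)}|\le1.$$

Take $G\in\mathcal C'$ and good integers $T_j\in B_j$. Put $T_0=0$, $T_{N+1}=R$ and $S_j=T_j+j-1$. We construct $\tilde G$ on $[0,R+N]$ from left to right. It has the form
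$$\tilde G(t)=(-1)^jG(t-j)+Q_j(t),\qquad T_j+j\le t\le T_{j+1}+j,\tag{3.5}$$
where $Q_0=0$ and each $Q_j$ is a polynomial of degree less than $k$.

On reaching $S_j$, round the jet of $\tilde G$ to the grid $\gamma\mathbb Z^k$. That is, write $[\tilde G](S_j)=[Z_j](S_j)+\xi$, where $Z_j$ is a polynomial of degree less than $k$, $[Z_j](S_j)\in\gamma\mathbb Z^k$ and $\xi\in[-\gamma,\gamma]^k$. On $[S_j,S_j+1]$ put $\tilde G(t)=Z_j(t)+\chi_\xi(t-S_j)$. Then choose $Q_j$ so that the jet is continuous at $S_j+1$. The resulting function satisfies $|\tilde G^{(k)}|\le1$.

Call $(T_j,Z_j)_{j\le N}$ the *label* of $\tilde G$. If we add the jets of $\tilde G$ at $S_j$ and $S_j+1$, both $[G](T_j)$ and $\xi$ cancel, and we obtain
$$[Q_{j-1}](S_j)+[Q_j](S_j+1)=[Z_j](S_j)+[Z_j](S_j+1).$$
So the label determines all the $Q_j$. By (3.5),
$$\|\tilde G-\tilde F\|_2^2\ge\|G-F\|_2^2\ge R\quad\text{if }G\ne F\text{ and the labels agree.}\tag{3.6}$$
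Counting multiplicities, we have constructed at least $|\mathcal C'|(\ell/4)^N$ functions.

*Step 3: close functions have close labels.* Suppose that $\tilde G$ and $\tilde F$ have labels $(T_j,Z_j)$ and $(T_j^*,Z_j^*)$, and that $d=\tilde G-\tilde F$ satisfies $\|d\|_2^2<R$. The block $B_j=[x_j,x_j+\ell]$ corresponds to $\tilde B_j=[x_j+j-1,x_j+\ell+j]$, whatever the label, and these intervals do not overlap. Hence there are positive integers $e_j$ with
$$\int_{\tilde B_j}d^2\le e_j\ell,\qquad\sum_je_j\le R/\ell+N\le CN.\tag{3.7}$$
Fix $j$ and drop it from the notation. By symmetry assume $\Delta=T^*-T\ge0$.

We use an elementary inequality. If $d^{(k-1)}$ is within $\omega$ of an affine function on an interval $I$ of length $\lambda$, then on $I$
$$|d^{(i)}|\le C\big(\omega\lambda^{k-1-i}+\|d\|_{L^2(I)}\lambda^{-i-1/2}\big),\qquad0\le i<k.$$
To see this, write $d$ as a polynomial of degree at most $k$ plus a remainder whose $i$-th derivative is bounded by $\omega\lambda^{k-1-i}$, and use the equivalence of norms on polynomials.

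The intervals $[S-\lambda,S]$ and $[S^*+1,S^*+1+\lambda]$ lie in $\tilde B$. By (3.4) and (3.5), the inequality applies on each of them with $\omega=8\eta(\lambda+\Delta)$. In view of (3.3) and (3.7),
$$|d^{(i)}(S)|+|d^{(i)}(S^*+1)|\le C\eta(e\lambda+\Delta)\lambda^{k-1-i}.\tag{3.8}$$

On $[S,S^*+1]$, each of $\tilde G$ and $\tilde F$ contains one inserted unit interval. Apart from these, they run through $G$ and $F$ on $[T,T^*]$ with opposite signs. The block means of $G^{(k)}$ and $F^{(k)}$ have the same sign and modulus at least $a/2$. Therefore (3.4) gives
$$|d^{(k-1)}(S^*+1)-d^{(k-1)}(S)|\ge\Big|\int_T^{T^*}(G^{(k)}+F^{(k)})\Big|-2\ge(a-2\eta)\Delta-7\eta\lambda.$$
Compare this with (3.8) for $i=k-1$. If $\eta$ is small enough in terms of $a$ and $k$, we obtain
$$\Delta\le Ce\,\eta\lambda.\tag{3.9}$$

Now (3.8) yields $|d^{(i)}(S)|\le Ce\,\eta\lambda^{k-i}$. The jets of $\tilde G$ and $Z$ agree within $\gamma$ at $S$. Taylor expansion from $S^*$ gives
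$$|(\tilde F-Z^*)^{(i)}(S)|\le C(1+\Delta)^{k-i}\le Ce^k\eta\lambda^{k-i}.$$
Thus $|(Z-Z^*)^{(i)}(S)|\le Ce^k\eta\lambda^{k-i}$. Since $Z-Z^*$ is a polynomial of degree less than $k$ and $\Delta\le Ce\lambda$, it follows that
$$|(Z-Z^*)^{(i)}|\le Ce^{2k}\eta\lambda^{k-i}\quad\text{at both }S\text{ and }S^*,\qquad 0\le i<k.\tag{3.10}$$

*Step 4: counting.* Join two distinct labels by an edge if they belong to two constructed functions at squared distance less than $R$. By (3.7), there are at most $C^N$ possible vectors $(e_j)$, and each has $\prod_je_j\le C^N$. Fix one label and one such vector. Then (3.9) bounds the number of choices for each $T_j^*$, and (3.10) bounds the number of choices for the grid point $[Z_j^*](S_j^*)$. Since $\eta\lambda\ge1$, the maximal degree of the graph, plus one, is at most
$$\big(C\eta^{k+1}\lambda^{1+k(k+1)/2}\big)^N=\big(C\ell\,\eta^{k-1}\lambda^{k(k-3)/2}\big)^N\le(C\eta\ell)^N.\tag{3.11}$$
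The last inequality holds because $\eta^{k-1}\lambda^{k(k-3)/2}$ equals $1/\lambda$, $\eta/\lambda$ and $\eta^2$ for $k=1,2,3$ respectively.

Color the graph properly with at most this many colors, and keep the functions whose labels have the most frequent color. By (3.6) they are $\sqrt R$-dispersed. Their number is at least $|\mathcal C|P^{-1}(C\eta)^{-N}$.

Undo the rescaling, and continue these functions to $[0,1+\beta]$ with $\beta=a/(4\ell)$. Their jets at $0$ are jets of members of $\mathcal G$, so their jets are uniformly bounded. Only finitely many values of $\beta$ occur, and Lemma 3.1 gives
$$\log|\mathcal C|+N\log\frac1{C\eta}\le\log D(\varepsilon,\mathcal G)+C_1N+O(\log R).$$
Neither $C$ nor $C_1$ depends on $\eta$, so we may fix $\eta$ with $\log(1/(C\eta))\ge C_1+1$. Finally $N\ge aR/(4\ell_P)-1$, and $\ell_P$ does not depend on $J$. ■

PROOF OF THEOREM 3.1. By compactness, the functions of $\mathcal G$ at distance at least $\delta$ from $\mathcal G_0$ are at distance at least some $\delta'>0$ from $V$. By Taylor's formula, $g^{(r)}$ then has oscillation at least $\delta'$. So $v_J(g)\ge\delta'/(2L)$ for $J\ge4L/\delta'$, and (3.1) follows from Lemma 3.2 and (2.1). In particular, every limit point $\mu$ is carried by $\mathcal G_0$. This settles the case $r=0$.

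Let $r\ge1$. Almost every $g\in\mathcal G_0$ satisfies the strict inequalities
$$\min g>0,\qquad\|g^{(j)}\|_\infty<L_j\quad(1\le j\le r).\tag{3.12}$$
Indeed, on each meridian $\cos\theta+w\sin\theta$ of $\mathbb S$, where $w\perp1$ and $\|w\|_2=1$, equality can occur for only finitely many $\theta$. Let $A_0\subset\mathcal G_0$ be a compact set of positive measure on which (3.12) holds.

Let $\Pi$ be the orthogonal projection onto $V$. For $0<\delta\le1/2$ put
$$Z=\{g:\|g\|_2=1,\ |g^{(k)}|\le L,\ \|g-\Pi g\|_2\le\delta\},\qquad\varphi(g)=\Pi g/\|\Pi g\|_2.$$
The orthogonal group of $V$ acts isometrically on $Z$ by $g\mapsto O\Pi g+(g-\Pi g)$, and Lemma 2.1 applies. By compactness, $g-\varphi(g)$ is uniformly small in $C^r$ when $\delta$ is small. So we can fix $\delta$ such that $\varphi^{-1}A_0\subset\mathcal G$. Then
$$D(\varepsilon,\mathcal G)\ge\sigma(A_0)D(\varepsilon,Z).$$

Let $A\subset\mathcal G_0$ be closed and $\rho>0$. The set $\mathcal G\cap\varphi^{-1}(A^\rho)$ is a neighborhood of $A$ in $\mathcal G$. By (2.1) and Lemma 2.1, its $\mu_\varepsilon$-mass is at most $\sigma(A^{\rho+4\varepsilon})/\sigma(A_0)$. Let $\varepsilon\to0$ along the subsequence, then $\rho\to0$, and then $\sigma(A_0)\uparrow\sigma(\mathcal G_0)$. This gives $\mu(A)\le\sigma(A\mid\mathcal G_0)$. Both sides are probability measures on $\mathcal G_0$, so they are equal. ■

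PROOF OF THEOREM 3.2. Fix $a$ and $c$ as in Lemma 3.2.

(a) The open set $\bigcup_J\{v_J>a\}$ has measure zero under every limit point. It suffices to show that the functions with $v_J=1$ for some $J$ are dense in $\mathcal G$.

Write $g\in\mathcal G$ as $\cos\theta+w\sin\theta$ with $w\perp1$, $\|w\|_2=1$ and $0\le\theta<\pi/2$. After decreasing $\theta$ slightly if it is positive, we may assume (3.12). Approximate $g^{(k)}$ in the weak-star sense by functions with values $\pm L$ that are constant on the intervals $((i-1)/J,i/J)$. Integrate $k$ times, starting from $[g](0)$, and add a small constant to restore the norm. The resulting functions converge to $g$ in $C^r$, eventually lie in $\mathcal G$, and have $v_J=1$.

(b) Sufficiency is a standard argument of the type of Schwartz (1965). The densities are bounded away from zero, and $\log D(\varepsilon_n,\mathcal G)=o(n)$ by (3.2). Let $\mathcal L_n(f)=\prod_{i\le n}(f/f_0)(X_i)$. Some lattice point $f_n$ is within $\varepsilon_n$ of $f_0$. Then $f_n/f_0\to1$ uniformly, so $\mathcal L_n(f_n)\ge e^{-o(n)}$.

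Let $W_n$ be the sum of $\mathcal L_n(f)^{1/2}$ over the lattice points with $H(f,f_0)\ge\delta$. Then $EW_n\le e^{o(n)-n\delta^2/2}$, so almost surely $W_n\le e^{-n\delta^2/4}$ eventually. The posterior mass of these points is at most $W_n^2/\mathcal L_n(f_n)$, which tends to zero.

For necessity, suppose that $n\le MR_n$ along a subsequence, where $R_n=(L/\varepsilon_n)^{1/k}$. Choose $\rho\in(0,1/2)$ with
$$2M\log\frac{1+2\rho}{1-2\rho}<c.$$
For small $\varepsilon$, the lattice points outside $\mathcal U_{2\rho}$, together with any $\varepsilon$-lattice of $\mathcal U_\rho$, form an $\varepsilon$-dispersed set. A lattice has maximal size, so it has at least $D(\varepsilon,\mathcal U_\rho)$ points in $\mathcal U_{2\rho}$. By (3.2), $\mu_\varepsilon(\mathcal U_{2\rho})\ge e^{-o(R)}$.

By the proof of (a), some $g_0\in\mathcal U_\rho$ has $v_J(g_0)=1$ for some $J$. The set $U=\mathcal U_{2\rho}\cap\{v_J>a\}$ is a neighborhood of $g_0$. For any data, its posterior mass is at most
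$$\Big(\frac{1+2\rho}{1-2\rho}\Big)^{2n}\frac{\mu_{\varepsilon_n}(U)}{\mu_{\varepsilon_n}(\mathcal U_{2\rho})}\le\Big(\frac{1+2\rho}{1-2\rho}\Big)^{2n}e^{-cR_n+o(R_n)}.$$
This tends to zero along the subsequence, so consistency fails at $g_0^2$. ■

**Remark 3.1** The power of $\varepsilon$ in (3.1) is exact. Every fixed ball eventually contains a lattice point, so by (3.2) its mass is at least $e^{-O(R)}$. Thus, for $r\le2$, a fixed ball at positive distance from $\mathcal P_0$ has log-mass of the same order as a single lattice point.

**Remark 3.2** The restriction $r\le2$ enters only through the last inequality in (3.11). We do not know whether Theorem 3.1 holds for $r\ge3$.

## 4 Monotone Densities

Fix $B>1$ and let $\mathcal M$ be the class of nondecreasing densities on $[0,1]$ bounded by $B$. It is Hellinger compact by Helly's theorem. The nonincreasing case follows by reflection. Put
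$$f_*(x)=\frac{Bx^2}{1+\tau(1-x^2)},\tag{4.1}$$
where $\tau>-1$ is chosen so that $\int f_*=1$. There is exactly one such $\tau$, because the integral decreases continuously and strictly from $B$ to $0$ as $\tau$ runs over $(-1,\infty)$. For $B=3$ we have $\tau=0$.

**Theorem 4.1** *On $\mathcal M$, the priors $\mu_\varepsilon$ converge weakly to the point mass at $f_*$. For each $\delta>0$ there is $c>0$ such that $\mu_\varepsilon\{H(f,f_*)\ge\delta\}\le e^{-c/\varepsilon}$ for small $\varepsilon$.*

PROOF OF THEOREM 4.1. We pass to square roots. Put $b=\sqrt B$, $g_*=\sqrt{f_*}$ and
$$\Lambda(g)=\int_0^1g'(x)^{2/3}dx,$$
where $g'$ is the almost everywhere derivative.

We first show that $g_*$ is the unique maximizer of $\Lambda$ on $\mathcal M$. The function $q(y)=1+\tau y^2/B$ is positive on $[0,b]$. By Hölder's inequality,
$$\Lambda(g)\le\Big(\int_0^1g'q(g)^{-1/2}\Big)^{2/3}\Big(\int_0^1q(g)\Big)^{1/3}\le\Big(\int_0^bq^{-1/2}\Big)^{2/3}(1+\tau/B)^{1/3}.$$
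Equality holds throughout exactly when $g$ is absolutely continuous, runs from $0$ to $b$, and has $g'q(g)^{-3/2}$ constant. The last condition says that $g/\sqrt{q(g)}$ is affine. Together these conditions are equivalent to $g=g_*$. They also show that $g_*'$ is continuous and positive.

By compactness and (2.1), it now suffices to find, for each $g_0\ne g_*$, a neighborhood $U$ and $c>0$ such that $D(\varepsilon,U)\le e^{-c/\varepsilon}D(\varepsilon,\mathcal M)$ for small $\varepsilon$.

Choose $\kappa>1$ with $\kappa\Lambda(g_0)<\Lambda(g_*)$, and $\theta\in(0,1)$ with $(1-\theta)\kappa^{3/2}>1$. Choose $\delta_0>0$ such that
$$\|(1-\theta)h\|_2<1<\|(1-\theta)h+\theta b\|_2\qquad\text{whenever }\|h-g_*\|_\infty\le\delta_0.\tag{4.2}$$
Choose $s_0>0$ such that $g_*$ oscillates by at most $\delta_0$ on any interval over which $(g_*')^{2/3}$ has integral at most $s_0$.

Define the *size* of a rectangle of width $w$ and height $v$ to be $(wv^2)^{1/3}$. The increasing coordinatewise affine map between two rectangles takes nondecreasing graphs to nondecreasing graphs. It multiplies squared $L^2$ distances by the cube of the ratio of the sizes.

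Take a partition $0=x_0<\dots<x_J=1$ whose interior points are continuity points of $g_0$. Put $y_0=0$, $y_J=b$, and $y_i=g_0(x_i)$ otherwise. As the mesh tends to zero,
$$\sum_i(x_i-x_{i-1})^{1/3}(y_i-y_{i-1})^{2/3}\to\Lambda(g_0).$$
Indeed, the difference quotients converge to $g_0'$ almost everywhere and have integral $b$, so their $2/3$ powers are uniformly integrable. We may therefore fix the partition and $\rho>0$ so that the rectangles $[x_{i-1},x_i]\times[y_{i-1}-\rho,y_i+\rho]$ have sizes $s_i$ with
$$\kappa\sum_{i=1}^Js_i<\Lambda(g_*),\qquad\kappa s_i\le s_0\quad(1\le i\le J).$$
Convergence of monotone functions in $L^2$ implies convergence at interior continuity points of the limit. So, for all $g$ in some neighborhood $U$ of $g_0$, the graph of $g$ over $(x_{i-1},x_i)$ lies in the $i$-th rectangle.

Choose $0=t_0<\dots<t_{J+1}\le1$ such that the integral of $(g_*')^{2/3}$ over $[t_{i-1},t_i]$ equals $\kappa s_i$ for $i\le J$, and is at most $s_0$ for $i=J+1$. By Hölder's inequality, for $i\le J$ the rectangle
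$$[t_{i-1},t_i]\times[g_*(t_{i-1}),g_*(t_i)]$$
has size at least $\kappa s_i$.

For each member of an $\varepsilon$-lattice of $U$, map its $J$ pieces into the first $J$ of these new rectangles. The last rectangle is still free. By (E3) we can fill it with any of $e^{c'/\varepsilon}$ nondecreasing functions that are $\kappa^{3/2}\varepsilon$-dispersed, for some $c'>0$. Beyond $t_{J+1}$ use $g_*$ itself. We obtain at least $D(\varepsilon,U)e^{c'/\varepsilon}$ nondecreasing functions $h$ with values in $[0,b]$. They are $\kappa^{3/2}\varepsilon$-dispersed and uniformly within $\delta_0$ of $g_*$.

By (4.2), each $h$ has a constant $t(h)\in[0,\theta b]$ such that $(1-\theta)h+t(h)$ has norm one. This function belongs to $\mathcal M$. For a fraction at least $(1+b\varepsilon^{-2})^{-1}$ of the functions, the constants agree within $\varepsilon^2$. The corresponding members of $\mathcal M$ are at mutual distance at least $(1-\theta)\kappa^{3/2}\varepsilon-\varepsilon^2\ge\varepsilon$. Hence
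$$D(\varepsilon,\mathcal M)\ge D(\varepsilon,U)\,e^{c'/\varepsilon}/(1+b\varepsilon^{-2}),$$
which gives the required bound. ■
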